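# A lower bound on the error of Lotka-Volterra equations for interacting inhibitory spiking networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Lagzi, Atay and Rotter found that Generalized Lotka-Volterra (GLV) equations reproduce the bifurcation diagrams of two spiking networks, and reported that the agreement improves with network size. We prove a lower bound on the error that does not decrease with size.

We study inhibitory integrate-and-fire subnetworks of $N$ neurons, with random wiring of fixed in-degree $pN$ and instantaneous synapses of small amplitude $J\ge N^{-o(1)}$. The results hold with high probability, up to time $\log N$, for a broad class of initial states chosen independently of the wiring. The error is governed by $\varepsilon=\sqrt{J\log N}$. We construct four subnetworks such that, on a parameter interval of length at least $c\min(\varepsilon,1)$, the GLV equations keep two of them active and the spiking network keeps the other two. For $\varepsilon\to0$ we find the length of this interval to leading order, and show that no model based on mean couplings has an error of smaller order. In the May-Leonard network at small fixed $\varepsilon$, steady coexistence persists a distance of order $\varepsilon$ beyond the GLV stability line. Finally, with a fixed short delay, fixed $J$ and independent uniform initial potentials, large May-Leonard networks synchronize whatever their two bifurcation parameters.

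## Introduction

Populations of neurons that inhibit each other compete for activity. The most basic task of a population model is to say which of them stay active, and at which coupling strengths the answer changes. GLV equations are an attractive tool for this, because their equilibria solve linear equations. They have been obtained from rate models [1] and from multiplicatively interacting point processes [2].

Lagzi, Atay and Rotter [3] proposed them for block-random networks of leaky integrate-and-fire neurons with constant drive. In two examples with three subnetworks, one of them of May-Leonard type [4], the simulated and predicted bifurcation diagrams were close. The authors attributed the remaining differences to finite size, and asked whether the description extends to any network with any number of subnetworks.

GLV equations depend on the connectivity only through mean couplings, as do the leading-order theories of balanced and semi-balanced networks [5, 6]. Diffusion and shot-noise approximations show that input fluctuations also affect firing rates [7, 8]. The closest earlier observation is that of Angulo-Garcia et al. [9], who used simulations and mean-field theory to show that fluctuations reactivate neurons silenced by inhibition. A logarithmic scaling of synapses with in-degree appears in the mean-field theory of conductance-based neurons [10]. Greven et al. [11] obtained variance corrections for Poisson neurons by resampling the connections at each spike. These works assume their input statistics. The rigorous results on strong coupling in [12, 13] concern stochastic neurons coupled all-to-all.

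In this paper we work with the deterministic network on a fixed random graph. Each spike comes from a neuron that has received unusually little inhibition, so competition is decided by the lower tail of the input distribution. We turn this into a threshold law with explicit error bounds, and use it to locate bifurcations of the spiking network. The result is a negative answer to the question of [3], together with the sharp order of the error.

## Materials and methods

Neurons have threshold $v_{\rm th}$, reset $v_{\rm r}$, constant drive $\mu>v_{\rm th}$ and no refractory period. Time is measured in membrane time constants. We describe neuron $i$ by its *load*
$$u_i=\frac{\mu-v_i}{\mu-v_{\rm th}} .$$
Between spikes, $\dot u_i=-u_i$. When $u_i$ reaches $1$, the neuron fires and $u_i$ jumps up by $\Delta=(v_{\rm th}-v_{\rm r})/(\mu-v_{\rm th})$. A spike from subnetwork $l$ adds $JA_{ml}$ to the load of each of its targets in subnetwork $m$. A load is thus the sum of the decayed initial value, inputs and resets, and it is never below $1$.

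Except in Theorem 3, transmission is instantaneous. Ties are broken by index, and each spike is delivered before the next is emitted.

### Network structure

There are $n$ subnetworks of $N$ neurons. Independently for each neuron and each subnetwork, $pN$ presynaptic neurons are chosen uniformly, with self-connections allowed. The numbers $n$, $\Delta$ and $p\in(0,1)$ are fixed, and $0\le A_{ml}\le3$, $A_{ll}\ge1/3$. Put
$$\Lambda=\log N,\qquad \varepsilon=\sqrt{J\Lambda},\qquad \theta=\min(\varepsilon,1).$$
The amplitude $J$ may depend on $N$. We assume
$$J\le J_0,\qquad \log(1/J)=o(\Lambda),$$
where $J_0>0$ is a sufficiently small constant depending on $p$ and $\Delta$. Fixed $J$ is included.

The initial loads are independent of the wiring. Let $u_m^0$ be the smallest one in subnetwork $m$. We assume that $u_m^0+\Delta/2\le U$, and that at least $c_0N$ neurons of subnetwork $m$ start with load at most $u_m^0+\Delta/2$. Here $U$ and $c_0>0$ are arbitrary constants. The uniformly drawn potentials of [3] satisfy this with high probability, also when one subnetwork has a head start.

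"With high probability" refers to $N\to\infty$. The letters $c,C$ denote positive constants independent of $N$ and $J$.

### Effective input

Given the spikes up to time $t$, let spike $j$ come from subnetwork $l_j$ at time $t_j$. The input to an imaginary test neuron in subnetwork $m$ is
$$X_m(t)=\sum_j w_j\eta_j,\qquad w_j=JA_{ml_j}e^{-(t-t_j)}\le W:=3J,$$
where the $\eta_j$ are new independent Bernoulli($p$) variables. The symbols $P$, $E$ and $\operatorname{Var}$ refer to these variables only. For such a sum $X$, define
$$\phi(r)=-\log(1-p+pe^{-r}),\qquad \Phi(\lambda)=\sum_j\phi(\lambda w_j),$$
$$I(x)=\sup_{\lambda\ge0}\,[\Phi(\lambda)-\lambda x],\qquad Q=\sup_{\lambda>0}\frac{\Phi(\lambda)-\Lambda}{\lambda}.$$
We call $Q$ the *effective input*. It is the Chernoff estimate of the lower $1/N$ quantile of $X$, known up to sign as the entropic value-at-risk [14]. We write $Q_m(t)$ for the effective input of $X_m(t)$.

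The following properties are immediate from the definitions.

- We have $0\le Q\le EX$, and for $x\ge0$, $Q\le x$ if and only if $I(x)\le\Lambda$.
- $Q$ is nondecreasing and homogeneous of degree one in the weights. Hence $Q_m$ decays at rate one between spikes.
- Adding a weight $w$ raises $Q$ by at most $w$.
- If $Q>0$, the supremum is attained at a unique $\lambda_*$. With $\kappa(r)=\phi(r)-r\phi'(r)=\int_0^r r'|\phi''(r')|\,dr'$, it satisfies
$$\Phi'(\lambda_*)=Q,\qquad \sum_j\kappa(\lambda_*w_j)=\Lambda. \tag{1}$$

Differentiating $\phi$ gives
$$pe^{-r}\le\phi'(r)\le p,\qquad |\phi''(r)|\le p,\qquad e^{-r}\le\frac{|\phi''(r)|}{p(1-p)}\le e^{r}. \tag{2}$$

**Lemma 1.** *Let $W\le1/6$ and $\lambda_0=W^{-1}\log(1+\sqrt{W\Lambda/2})$.*

*(a) For $0\le x\le2$, $\;P(X\le x)\le e^{-I(x)}\le2P(X\le x+5\sqrt W)$.*

*(b) For $0\le x\le x+\gamma\le2$, $\;I(x+\gamma)\le\max\{\Lambda/2,\ I(x)-\lambda_0\gamma\}$.*

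*(c) $\;|Q-EX+\sqrt{2\Lambda\operatorname{Var}X}\,|\le W\Lambda/2$.*

*(d) If $Q>0$ and $\sum_{w_j\le r}w_j\le D'r$ for all $r>0$, then $\lambda_*Q\le D'\theta+C\Lambda/\theta$.*

*Proof.* (a) The first inequality is Chernoff's. Put $\sigma=\sqrt{6W}\le1$. If $EX\le x+\sigma$, then $\operatorname{Var}X\le W\,EX\le\sigma^2/2$, and Chebyshev's inequality gives $P(X\le x+2\sigma)\ge1/2$.

Otherwise, tilt the law by $e^{\Phi(\lambda)-\lambda X}$, with $\Phi'(\lambda)=x+\sigma$. The tilted mean is $x+\sigma$ and the tilted variance is at most $\sigma^2/2$. So $[x,x+2\sigma]$ has tilted probability at least $1/2$. On this interval, the density of the original law with respect to the tilted one is at least $e^{\lambda x-\Phi(\lambda)}\ge e^{-I(x)}$.

(b) Where $x>0$ and $I(x)>0$, we have $I'(x)=-\lambda$ with $\Phi'(\lambda)=x$. By (2),
$$I(x)=\sum_j\kappa(\lambda w_j)\le\tfrac12\lambda^2W\sum_j pw_j\le\tfrac12\lambda^2We^{\lambda W}x .$$
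Since $r^2e^r\le(e^r-1)^2$, this gives $\lambda\ge\lambda_0$ as long as $x\le2$ and $I(x)\ge\Lambda/2$. Integrate.

(c) Integrating the last bound in (2) twice gives
$$\frac{\lambda^2\operatorname{Var}X}{2+W\lambda}\le\lambda EX-\Phi(\lambda)\le\frac{\lambda^2\operatorname{Var}X}{2-W\lambda},$$
the upper bound for $W\lambda<2$. Add $\Lambda$, divide by $\lambda$ and take the infimum. The middle term becomes $EX-Q$. The left one is at least $\sqrt{2\Lambda\operatorname{Var}X}-W\Lambda/2$, and the right one equals $\sqrt{2\Lambda\operatorname{Var}X}+W\Lambda/2$.

(d) With $r_j=\lambda_*w_j$, (1) gives $\lambda_*Q=\sum_j r_j\phi'(r_j)$. The terms with $r_j\le\theta$ contribute at most $D'\theta$. Since $r\phi'(r)\le C\min(r,1)$ and $\kappa(r)\ge c\min(r,1)^2$, the others contribute at most $C\theta^{-1}\sum_j\kappa(r_j)=C\Lambda/\theta$. ∎

### Threshold law

The next statement takes the place of the exponential transfer function assumed in [3].

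**Proposition 2.** *There is $\rho\le(C\sqrt J+o(1))\theta$ such that, with high probability, the following hold for all $m$ throughout $0\le t\le\Lambda$.*

*(i) No subnetwork emits more than $D=\lceil24(\Lambda+1/J)/p\rceil$ spikes in a time interval of length one.*

*(ii) $Q_m(t)\ge1-\rho-Ue^{-t}$.*

*(iii) $Q_m\le1+\rho$ just before every spike of subnetwork $m$.*

*Proof.* Put
$$M=D\lceil\Lambda\rceil,\qquad B=M^3,\qquad \gamma=\lambda_0^{-1}\log(2B^3),\qquad \rho=\gamma+5\sqrt W .$$
Then $M=N^{o(1)}$ and $\gamma\le CJ\log M/\log(1+\varepsilon)$. If $\varepsilon\le1$, both $\gamma\le C\varepsilon\log M/\Lambda$ and $\sqrt J$ are $o(\varepsilon)$. If $\varepsilon>1$, then $\log M=O(\log\Lambda)$, so $\gamma=o(1)$ for $J\le\Lambda^{-1/2}$ and $\gamma\le CJ$ otherwise. This proves the bound on $\rho$.

For small $J_0$ and large $N$ we therefore have $\rho+W<\min(1,\Delta/2)$. Lemma 1(a,b) yields, for $0\le x\le1$,
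$$I(x)\le\Lambda+\log B\quad\Longrightarrow\quad Q\le x+\rho\ \text{ and }\ P(X\le x+\rho)\ge B^2/N. \tag{3}$$

We first study a *resampled network*. Take an array of independent Bernoulli($p$) entries, with a row for each neuron and a column for each pair $(l,k)$, $k\ge1$. The targets of the $k$th spike of subnetwork $l$ are read from column $(l,k)$.

*Step 1: spike counts.* Except with probability $n^2NMe^{-pD/8}=o(1)$, every row has at least $pD/2$ ones in any $D$ consecutive columns among the first $M$ of a subnetwork. Suppose $D+1$ of the first $M+1$ spikes of a subnetwork fall in a unit interval. The neuron emitting the last of them would have load at least $pDJ/(6e)>1$, which is impossible. This proves (i), and each subnetwork emits at most $M$ spikes by time $\Lambda$.

*Step 2: the tail is never too heavy.* At most $2^{(nM+1)^2}$ subsets of $\{0,1\}^{nM}$ have the form $\{\sum_j w_j\eta_j<x\}$ [15]. Fix one with probability at least $B/N$. Among the neurons of subnetwork $m$ with initial load at most $u_m^0+\Delta/2$, the number whose rows lie in this set is binomial with mean at least $c_0B$. It exceeds $M$ except with probability $e^{-c_0B/8}$.

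Since $B=M^3$, this holds for all such sets at once with high probability. One of these neurons has not fired, and its load cannot be below $1$. Hence, at all times up to $\Lambda$,
$$P\big(X_m(t)<1-(u_m^0+\Delta/2)e^{-t}\big)<B/N. \tag{4}$$
If $Q_m\le1$, apply (3) with $x=Q_m$ and compare with (4). This proves (ii).

*Step 3: the tail is not too light at a first spike.* Run the network with neuron $i$ barred from firing. The resulting spikes are independent of row $i$. Define the *rank* of $i$ after $k$ spikes as the probability that a test neuron of its subnetwork receives at most as much input from them as $i$ does. The rank does not change between spikes, and it is below any given $q$ with probability at most $q$.

By a union bound over $i$ and $k\le nM$, all ranks are at least $1/(BN)$ with high probability. The barred and unbarred runs agree until $i$ first fires. So, just before a first spike at time $t$ in subnetwork $m$,
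$$P(X_m\le x_0)\ge\frac1{BN},\qquad x_0=1-u_m^0e^{-t}. \tag{5}$$
By Lemma 1(a), implication (3) applies to $x_0$. This gives (iii) for first spikes.

*Step 4: no neuron fires twice.* Condition on the columns used by the first $k$ spikes, and let $i$ emit the $k$th. Continue the run with $i$ barred. This continuation is independent of the unused entries of row $i$. The rank of $i$ with respect to spikes $k+1,\dots,k'$ is therefore at least $1/B$ for all $k\le k'\le nM$, except with probability $(nM)^2/B=o(1)$.

Suppose $i$, in subnetwork $m$, fires first at $t$ and next at $t'\le\Lambda$. Put $\omega=e^{-(t'-t)}$. Just before the second spike, write $X_m(t')=\omega X^++Y$. Here $X^+$ is the test input just after the first spike, and $Y$ is the independent contribution of the spikes in between. The rank bound gives
$$P\big(Y\le1-(1+\Delta)\omega\big)\ge1/B .$$
By (5), (3) and $\rho+W<\Delta/2$, we also have $P(X^+<x_0+\Delta/2)\ge B^2/N$. With probability at least $B/N$, then,
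$$X_m(t')<1-u_m^0e^{-t'}-\omega\Delta/2\le1-(u_m^0+\Delta/2)e^{-t'}.$$
This contradicts (4).

*Step 5: return to fixed wiring.* In the original network, read a neuron's outgoing connections when it first fires. Stop at the first repeated spike, or when a subnetwork would need more than $M$ columns. Then read further columns until there are $M$ from each subnetwork.

Given the columns already read, the entries of the next one are independent, each with success probability within $2M/N$ of $p$. By the chain rule, the relative entropy of this array with respect to the Bernoulli array is $O(NM\cdot M^2/N^2)=o(1)$. By Pinsker's inequality, the two arrays can be coupled to coincide with high probability. By Steps 1 and 4, the two networks then emit the same spikes up to time $\Lambda$. ∎

### Lotka-Volterra equations

Let $x_l$ be $pJ$ times the total spike rate of subnetwork $l$. Up to common rescalings of time and rates, the reduction of [3] is
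$$\dot x_m=x_m\big(1-(Ax)_m\big). \tag{6}$$
To compare it with the network, define the filtered rates
$$y_l(t)=pJ\sum_{l_j=l}e^{-(t-t_j)},\qquad z_l(t)=pJ\sum_{l_j=l}e^{-2(t-t_j)}=y_l(t)-\int_0^te^{-2(t-t')}y_l(t')\,dt'. \tag{7}$$
Lemma 1(c) becomes
$$Q_m=(Ay)_m-\varepsilon\sqrt{2(1-p)}\,\sigma_m+O(\varepsilon^2),\qquad \sigma_m^2=\sum_lA_{ml}^2z_l. \tag{8}$$

For $\varepsilon\le1$, Proposition 2(i) gives $z_l\le y_l\le C$. After a transient, $(Ay)_m$ is thus always at least $1-O(\varepsilon)$, and it equals $1+O(\varepsilon)$ when subnetwork $m$ fires. Up to $O(\varepsilon)$, these are the conditions for an equilibrium of (6) that no silent subnetwork can invade. We now choose matrices for which the correction in (8) changes the outcome.

#### IIII scenario

For four inhibitory subnetworks, take
$$A=\begin{pmatrix}1&0&1&0\\0&1&0&1\\2h&h&2h&h\\h&2h&h&2h\end{pmatrix},\qquad h=\frac{1-\delta}3,\qquad|\delta|\le\frac14 .$$
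For $\delta>0$, subnetworks 3 and 4 receive less inhibition in total, but it is spread over more synapses. The GLV bifurcation is at $\delta=0$.

**Proposition 3.** *Every positive solution of (6) converges to $(0,0,1,1)/(1-\delta)$ if $\delta>0$, and to $(1,1,0,0)$ if $\delta<0$.*

*Proof.* Solutions are bounded, since $A$ is nonnegative with positive diagonal. Comparing logarithmic derivatives gives
$$x_3=C_3e^{\delta t}x_1^{2h}x_2^{h},\qquad x_4=C_4e^{\delta t}x_1^{h}x_2^{2h}.$$
For $\delta<0$, $x_3$ and $x_4$ therefore decay exponentially.

Let $\delta>0$. Since $x_3/x_4$ is proportional to $(x_1/x_2)^h$, the derivative
$$\frac d{dt}\log\frac{x_1}{x_2}=(x_2-x_1)+(x_4-x_3)$$
is negative for large $x_1/x_2$ and positive for small $x_1/x_2$. So $\log(x_1/x_2)$ is bounded. As $x_3$ is bounded, $x_1$ and $x_2$ decay exponentially.

In both cases the remaining pair has a symmetric positive definite block $A'$. Let $x^*$ be its equilibrium. The function $\sum(x_m-x_m^*\log x_m)$ over this pair is bounded below, and its derivative is $-(x-x^*)^{T}A'(x-x^*)+O(e^{-ct})$. Hence $|x-x^*|^2$ is integrable. It is also Lipschitz, so it tends to zero. ∎

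#### III scenario

The three-subnetwork inhibitory example of [3] has
$$A=\begin{pmatrix}1&a&b\\b&1&a\\a&b&1\end{pmatrix}.$$
In (6), coexistence at equal rates is stable for $a+b<2$ and unstable for $a+b>2$. In the latter case a heteroclinic cycle attracts if $a<1<b$, and single-winner states are stable if $a,b>1$ [4].

## Results

### IIII scenario

**Theorem 1.** *Under the assumptions of the section "Network structure", the following hold with high probability.*

*(a) There is $c_1>0$, depending only on $p$, with this property. If $0<\delta\le c_1\min(\varepsilon,1)$, then subnetworks 3 and 4 emit no spike during $[t_0,\Lambda]$, where $t_0=\log(U/(c_1\theta))$. Subnetworks 1 and 2 each fire in every subinterval of length $2$.*

*(b) Let $\varepsilon\to0$ and $\delta=\nu\varepsilon$ with $\nu>0$ fixed. Put*
$$\nu_*=\Big(1-\frac{\sqrt5}3\Big)\sqrt{1-p}.$$
*The subnetworks that fire during $[8\log(1/\varepsilon),\Lambda]$ are exactly 1 and 2 if $\nu<\nu_*$, and exactly 3 and 4 if $\nu>\nu_*$.*

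Both transients have length $o(\Lambda)$. For fixed $J\le J_0$, part (a) applies to the single matrix with $\delta=c_1$ and all large $N$. By Proposition 3, the GLV equations then predict the complement of the true active set, from every positive initial condition.

*Proof.* We work on the event of Proposition 2.

(a) Suppose $Q_1,Q_2>0$, and let $\lambda_1,\lambda_2$ be their maximizers. By (i), the weights of $X_1$ and $X_2$ satisfy the hypothesis of Lemma 1(d) with $D'=4D\le C\Lambda/\theta^2$. So there is $c_2\in(0,1]$, depending only on $p$, with
$$\Lambda/\lambda_l\ge3c_2\theta\,Q_l\qquad(l=1,2).$$
By concavity, $\Phi_l(\lambda)\ge\lambda(Q_l+\Lambda/\lambda_l)$ for $0\le\lambda\le\lambda_l$. The form of $A$ gives $\Phi_3(\lambda)=\Phi_1(2h\lambda)+\Phi_2(h\lambda)$. Choosing $1/\lambda=\max(2h/\lambda_1,\ h/\lambda_2)$ in the definition of $Q_3$, we obtain
$$Q_3\ge2hQ_1+hQ_2+\Lambda\min\Big(\frac{2h}{\lambda_1},\frac h{\lambda_2}\Big)\ge(1-\delta)(1+c_2\theta)\min(Q_1,Q_2).$$

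Set $c_1=c_2/8$ and $r=c_1\theta\le1/8$. For small $J_0$ and large $N$ we have $\rho\le r$. For $t\ge t_0$, (ii) gives $Q_1,Q_2\ge1-2r$, and hence
$$Q_3\ge(1-r)(1+8r)(1-2r)\ge1+2r>1+\rho .$$
By (iii), subnetwork 3 does not fire. The same argument applies to subnetwork 4.

The quantity $Q_1$ increases only at spikes of 1 or 3, each time by at most $J$. Since $Q_3\ge2hQ_1\ge Q_1/2$, (iii) shows that $Q_1\le3$ at all times. After $t_0$ it stays above $3/4>3e^{-2}$. So every interval of length $2$ contains a spike of 1 or 3, which must be a spike of 1. Subnetwork 2 is treated in the same way.

(b) Put $\alpha=y_1+y_3$, $\beta=y_2+y_4$ and $t_1=2\log(1/\varepsilon)$. Here $\rho=o(\varepsilon)$. For $t\ge t_1$ we have $Q_m\ge1-o(\varepsilon)$ for every $m$, and so $\alpha,\beta\ge1-o(\varepsilon)$.

By (8) and (iii), $\alpha\le1+O(\varepsilon)$ at each later spike of 1 or 3. Between these spikes $\alpha$ decays, and it is at most $C$ at time $t_1$. The same holds for $\beta$, so $\alpha,\beta=1+O(\varepsilon)$ for $t\ge2t_1$. By (7), both $z_1+z_3$ and $z_2+z_4$ equal $1/2+O(\varepsilon)$ for $t\ge3t_1$.

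Thus $\sigma_1^2,\sigma_2^2\to1/2$ and $\sigma_3^2,\sigma_4^2\to5/18$. Up to errors $o(\varepsilon)$, (8) gives
$$Q_1-Q_2=\alpha-\beta,\qquad Q_3=\frac{2Q_1+Q_2}3+(\nu_*-\nu)\varepsilon,\qquad Q_4=\frac{Q_1+2Q_2}3+(\nu_*-\nu)\varepsilon. \tag{9}$$
If $\nu<\nu_*$, then $Q_3,Q_4>1+\rho$, so 3 and 4 are silent.

Now let $\zeta=\nu-\nu_*>0$. Whenever $\alpha-\beta\ge\zeta\varepsilon$, (9) and (ii) give $Q_1,Q_3>1+\rho$. So $\alpha-\beta$ can jump upward only from below $\zeta\varepsilon$, and then by $pJ=o(\varepsilon)$. Otherwise it relaxes toward zero at rate one or jumps downward. By symmetry, $|\alpha-\beta|\le\zeta\varepsilon+o(\varepsilon)$ for $t\ge4t_1$. Then (9) gives
$$Q_1\ge Q_3+\tfrac23\zeta\varepsilon-o(\varepsilon)>1+\rho,$$
and likewise $Q_2>1+\rho$. So 1 and 2 are silent.

In both cases, the last paragraph of the proof of (a) shows that the other two subnetworks do fire. ∎

The lower bound is not tied to the form of the GLV equations.

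**Corollary.** *Let $\varepsilon\to0$. For each $\delta=\nu\varepsilon$ with $\nu$ in a fixed nonempty open interval, there are two IIII networks with the same size, neuron parameters, initial state and mean couplings $pJA_{ml}$, whose active sets after the transient and up to time $\Lambda$ are disjoint with high probability.*

*Proof.* Compare $(p,J)$ with $(p/2,2J)$, for $pN$ even. By Theorem 1(b), the switch occurs at $\nu=(1-\sqrt5/3)\sqrt{1-p}$ in the first network and at $\nu=(1-\sqrt5/3)\sqrt{2-p}$ in the second. Take $\nu$ in between. ∎

Any population model that sees the connectivity only through mean couplings is wrong for one of these two networks.

### III scenario

#### Instantaneous synapses

The same correction enlarges the region of coexistence in the May-Leonard diagram.

**Theorem 2.** *Fix $0<s<1$ and*
$$0<\nu<2s^2\chi,\qquad\chi=\sqrt{\frac{3(1-p)}{3+2s^2}} .$$
*There are $\varepsilon_0,C_0>0$ with the following property. Fix $0<\varepsilon\le\varepsilon_0$, and take the wiring and initial state as above, with*
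$$J=\varepsilon^2/\log N,\qquad a=1-s,\qquad b=1+s+\nu\varepsilon .$$
*Fix any $\ell>0$, and let $t_N\to\infty$. With high probability, in every interval of length $\ell$ contained in $[t_N,\Lambda/2]$, each subnetwork emits between $(1/3-C_0\varepsilon)\ell/(pJ)$ and $(1/3+C_0\varepsilon)\ell/(pJ)$ spikes.*

Here $a+b>2$, so (6) predicts ever slower alternation. Since $\ell$ can be arbitrarily small, the theorem excludes alternation on every fixed time scale.

*Proof.* Constants may depend on $s$ and $\nu$, but not on $\varepsilon$ or $\ell$. Suppose the conclusion fails along a sequence of networks satisfying Proposition 2. Shift time so that the offending interval is $[0,\ell]$. On bounded intervals of shifted time, $Q_m\ge1-o(1)$, and $Q_m\le1+o(1)$ before each spike of $m$.

*Jumps of $Q_m$.* We have $(Ay)_m\ge Q_m\ge1/2$. By Proposition 2(i), spikes older than a suitable constant contribute less than $1/4$ to $(Ay)_m$. All entries of $A$ are at least $1-s$, so $c\le\sigma_m\le C$.

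By (2), $\kappa(r)=\tfrac12p(1-p)r^2e^{O(r)}$. The sum in (1) increases with $\lambda$, so
$$\lambda_*J=\frac{\varepsilon}{\sigma_m}\sqrt{\frac2{1-p}}+O(\varepsilon^2).$$
A spike of $l$ raises $Q_m$ by an amount between the values of $\phi(\lambda JA_{ml})/\lambda$ at the old and the new maximizer. This amount is $pJ\,G_{ml}$, where
$$G_{ml}=A_{ml}-\varepsilon\sqrt{\frac{1-p}2}\,\frac{A_{ml}^2}{\sigma_m}+O(\varepsilon^2). \tag{10}$$

*Passage to the limit.* Over an interval of length $\ell'$, decay lowers $Q_l$ by at most $C\ell'$, and each spike of $l$ raises it by at least $pJ/2$. Compare $Q_l$ at the start of the interval with its value before the last spike of $l$ in it. This shows that $pJ$ times the number of these spikes is at most $C\ell'+o(1)$.

Along a subsequence, the scaled spike measures therefore converge to $x_l(t)\,dt$, with $x_l\ge0$ bounded on $\mathbb R$. The functions $y_l$, $z_l$ and $q_m=Q_m-1$ converge locally uniformly to bounded Lipschitz functions. For almost every $t\in\mathbb R$,
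$$\dot q_m=-1-q_m+\sum_lG_{ml}(t)x_l,\qquad q_m\ge0,\qquad x_mq_m=0,$$
with measurable coefficients $G_{ml}(t)$ that still satisfy (10).

*Stability analysis.* Put $S=q_1+q_2+q_3$. At almost every time, $q_m=0$ implies $\dot q_m=0$. There are three cases with $S>0$.

- If no $q_m$ vanishes, then $\dot S=-S-3$.
- If only $q_l$ vanishes, then $x_l=1/G_{ll}$, and
$$\dot S=-S+\Big(\sum_mG_{ml}-3G_{ll}\Big)\Big/G_{ll}. \tag{11}$$
- If exactly $q_l$ and $q_{l+1}$ vanish (indices modulo 3), subtracting their equations gives $(s+O(\varepsilon))x_l+(s+O(\varepsilon))x_{l+1}=0$. Then $x=0$, contradicting $\dot q_l=0$.

Since $1+a+b=3+\nu\varepsilon$, we get $\dot S\le-S+C\varepsilon$. As $S$ is bounded on the whole line, $S\le C\varepsilon$ everywhere. By (8), $Ay=\mathbf 1+O(\varepsilon)$.

At $\varepsilon=0$, the matrix $A$ has eigenvalues $3$ and $\pm i\sqrt3s$, so its inverse is bounded. Hence $y_l=1/3+O(\varepsilon)$. By (7), $z_l=1/6+O(\varepsilon)$, and so $\sigma_m^2=(3+2s^2)/6+O(\varepsilon)$. Now (10) reads $G_{ml}=A_{ml}-\chi\varepsilon A_{ml}^2+O(\varepsilon^2)$. The numerator in (11) becomes
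$$(a+b-2)-\chi\varepsilon(a^2+b^2-2)+O(\varepsilon^2)=(\nu-2s^2\chi)\varepsilon+O(\varepsilon^2),$$
which is negative for small $\varepsilon_0$.

Thus $\dot S\le-S$, and boundedness forces $S\equiv0$. Then $Gx=\mathbf 1$, so $x_l=1/3+O(\varepsilon)$ almost everywhere. For large $C_0$, this contradicts the choice of the interval $[0,\ell]$. ∎

#### Delayed synapses

The simulations in [3] use a delay $d=0.005$ in our units, with $\Delta=6.25$. Keeping such a delay fixed does not restore the GLV diagram.

**Theorem 3.** *Fix $J>0$, $a,b\ge0$, $U>1$ and a delay $0<d<\frac12\log(1+\Delta)$. Take any wiring of the III network in which every neuron has $pN$ sources in each subnetwork. Let the initial loads be independent and uniform on $(1,U)$, with no spikes in transit. With high probability, from a time $\log N+O(1)$ onward and forever, all spikes occur in volleys. Each volley lasts less than $d$ and contains exactly one spike of each of the $3N$ neurons.*

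This covers the wiring of [3], with both in-degrees and out-degrees fixed. The three rates are equal even where (6) predicts a single winner.

*Proof.* Put $Y_i=e^tu_i$. This is constant between events, and neuron $i$ fires when $e^t=Y_i$. No input arrives by time $d$, so each neuron with $u_j(0)\le e^d$ fires at time $\log u_j(0)$.

Fix a small $\zeta\in(0,d)$. By Hoeffding's inequality and a union bound, the following hold with high probability for the sources of every neuron in every subnetwork.

- The initial loads that are at most $e^d$ sum to $pN(\bar u+o(1))$, for a constant $\bar u>0$.
- At least $c_\zeta N$ initial loads are at most $e^\zeta$, where $c_\zeta>0$.
- At most $C\zeta N$ initial loads lie in $(e^d,e^{d+\zeta}]$.

By time $d+\zeta$, every $Y_i$ is at least $c_\zeta JN$. The network is then silent until time $\log N+O(1)$. No neuron has fired twice, because $d+\zeta<\log(1+\Delta)$. Neurons that fired during $(d,d+\zeta]$ belong to the third group above. Once all these spikes have arrived,
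$$Y_i/N=pJe^d(1+a+b)\bar u+O(\zeta)+o(1)$$
uniformly in $i$. For small $\zeta$, the times $\log Y_i$ have spread less than $d$. Every neuron fires at its own time $\log Y_i$, before any new spike arrives.

Such volleys persist by the averaging argument of Timme, Wolf and Geisel [16]. Suppose all neurons fire at times $t_i$ with spread less than $d$. Since $2d<\log(1+\Delta)$, all these spikes arrive before any neuron can fire again. Writing $m(i)$ for the subnetwork of $i$, we then have
$$Y_i=(1+\Delta)e^{t_i}+Je^d\sum_{j\to i}A_{m(i)m(j)}e^{t_j}.$$
The coefficients are nonnegative, and their sum $1+\Delta+pNJe^d(1+a+b)$ does not depend on $i$. The spread of the $\log Y_i$ is therefore at most that of the $t_i$, and induction completes the proof. ∎

## Discussion

For the inhibitory networks with instantaneous synapses studied here, the GLV equilibrium conditions hold up to an error of order $\sqrt{J\log N}$ when this quantity is small. Theorem 1 shows that the order is attained, and that the error can exchange the active and silent subnetworks completely. To place the bifurcation of the IIII network within a distance $\delta<c_1$ of its GLV position, one needs
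$$N\le\exp\!\big(\delta^2/(c_1^2J)\big).$$
At a given synaptic amplitude, a prescribed accuracy thus puts an upper limit on network size.

The threshold law also suggests why single-winner boundaries are predicted well. If only subnetwork $l$ has fired, then $Q_m=(A_{ml}/A_{ll})Q_l$ exactly, so effective and mean inputs rank the subnetworks in the same order. They can differ once several subnetworks contribute. A subnetwork whose inhibition is concentrated on fewer, stronger synapses then gains an advantage.

Our statements are asymptotic and the constants $J_0$ and $c_1$ are not optimized, so they do not contradict simulations with a few thousand neurons. Theorems 1 and 2 cover times of order $\log N$, and they fix in-degrees but not out-degrees. Theorem 2 bounds the displacement of the line $a+b=2$ from below only. Whether its constant is exact, and how the correction acts in networks with excitatory subnetworks, remain open.
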